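# Dimensionality reduction beyond the phase transition: optimal moments of distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

In applications, an embedding is usually judged by its average behavior over pairs of points, and the target dimension is often very small. Bartal, Fandina and Neiman asked for the best bound on the $q$-th moment of distortion when $n$ Euclidean points are embedded into $k$ dimensions. For $q$ well below $k$, the Johnson–Lindenstrauss (JL) transform is known to be asymptotically optimal. For $k<q<\infty$ the known bounds are polynomially far apart, in every dimension.

We determine the exponent for every even $k$ and every $q>k$. The optimal $\ell_q$-distortion is
$$n^{\frac1{2k}-\frac1{2q}+o(1)}\ \text{ for } k<q\le 3k,\qquad\qquad n^{\frac1k-\frac2q+o(1)}\ \text{ for } q\ge 3k .$$
The first formula holds for odd $k$ as well. Thus the problem has a *second phase transition*, at which the main obstruction changes from volume to topology. Up to $q=3k$ the optimum is essentially the square root of the JL bound, whereas in even dimensions no linear map improves on JL in the worst case.

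The upper bounds hold for arbitrary metric spaces. They are attained by one nonlinear embedding, which serves all values of $q$ after rescaling. For even $k$ we also find the exact exponents for weighted measures and for non-contractive embeddings.

## 1 Introduction

Many uses of metric dimensionality reduction, visualization among them, fix the target dimension in advance. Some pairs of points must then be badly distorted. The relevant question is how few such pairs there can be and how badly they must be distorted. The moments of distortion measure this, and they interpolate between the average case and the worst case.

**Moments of distortion.** Let $(X,d)$ be an $n$-point metric space and let $f:X\to\ell_2^k$ be injective. For $x\ne y$ put
$$expans_f(x,y)=\frac{\|f(x)-f(y)\|_2}{d(x,y)},\qquad contr_f=\frac1{expans_f},\qquad dist_f=\max\{expans_f,contr_f\}.$$
For a distribution $\Pi$ on pairs and $1\le q\le\infty$, the $L_q(\Pi)$ norms of these functions are denoted by $\ell_q\text{-}expans^{(\Pi)}(f)$, $\ell_q\text{-}contr^{(\Pi)}(f)$ and $\ell_q\text{-}dist^{(\Pi)}(f)$. We drop $\Pi$ when it is uniform. The third quantity lies between the maximum and the sum of the first two. Hence, for every $\Pi$,
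$$\inf_{t>0}\ \ell_q\text{-}dist^{(\Pi)}(tf)=\Theta\Big(\sqrt{\ell_q\text{-}expans^{(\Pi)}(f)\cdot \ell_q\text{-}contr^{(\Pi)}(f)}\Big).\tag{1}$$

**Moment analysis above the phase transition.** The central question of Bartal, Fandina and Neiman [4], for this measure, is the following.

**Problem 1 ($(k,q)$-dimension reduction).** *Find the smallest $\alpha$ such that all $n$-point Euclidean sets embed into $\ell_2^k$ with $\ell_q$-distortion at most $\alpha$.*

They discovered a phase transition at $q=k$: the answer is bounded for $q<k$, and polynomial in $n$ for $q>k$. For fixed $q>k$ they proved
$$\Omega\Big(\max\big\{n^{\frac1{2k}-\frac1{2q}},\ n^{\frac1{2\lceil k/2\rceil}-\frac2q}\big\}\Big)\ \le\ \alpha\ \le\ O\big(n^{\frac1k-\frac1q}\big),$$
where the upper bound comes from a rescaled JL transform [4, Claim 7 and Theorem 51]. We show that the JL bound can be improved polynomially for every finite $q>k$, and that for even $k$ the lower bound gives the true exponent.

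**Theorem 1.** *Fix $k\ge1$. Every $n$-point metric space has an embedding $f$ into $\ell_2^k$ with the following property. For each $q$ there is a scalar $t_q>0$ such that $\ell_q\text{-}dist(t_qf)$ is at most*

| $1\le q\le k$ | $k\le q\le 3k$ | $3k\le q\le\infty$ |
|:---:|:---:|:---:|
| $n^{o(1)}$ | $n^{\frac1{2k}-\frac1{2q}+o(1)}$ | $n^{\frac1k-\frac2q+o(1)}$ |

*The exponent is optimal for all $q$ when $k$ is even, and for all $q\le3k$ when $k$ is odd. This remains true for Euclidean inputs and for embeddings designed for a single $q$.*

For example, in the plane the optimal $\ell_4$-distortion is $n^{1/8+o(1)}$, against $n^{1/4}$ for JL. Section 2 shows that nonlinearity is needed for this improvement. The dependence of the scalar on $q$ is also needed [4, Theorem 77]. The relative error measure $REM_q$ of [4] is within $1$ of $\ell_q\text{-}dist$, so for $q>k$ it has the same exponents.

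**One-sided embeddings and weights.** Our method allows different moments for expansion and contraction. Define
$$D_n(k,p,q)=\sup_{|X|=n}\ \inf_{f:X\to\ell_2^k}\ \ell_p\text{-}expans(f)\cdot\ell_q\text{-}contr(f).$$
Define $D^{w}_n(k,p,q)$ in the same way, with the supremum also taken over distributions $\Pi$.

**Theorem 2.** *For fixed $k\ge 1$ and $1\le p,q\le\infty$,*
$$D_n(k,p,q)\le n^{\max\{0,\ \frac1k-\frac1q,\ \frac2k-\frac2q-\frac2p\}+o(1)},\qquad 
D^w_n(k,p,q)\le n^{\max\{0,\ \frac1k-\frac1q,\ \frac2k-\frac2q-\frac1p\}+o(1)} .$$
*For even $k$ both are equalities. For odd $k$, each is an equality whenever one of its first two terms attains the maximum. The lower bounds hold for Euclidean sets.*

Taking $q=\infty$ gives non-contractive embeddings, the setting in which moments of distortion were first defined [1]. Every metric space has such an embedding with $\ell_p$-distortion $n^{1/k+o(1)}$ for all $p\le2k$, and this is optimal already for $p=1$. Taking $p=q$ in the weighted bound shows that, for even $k$, worst-case weights move the second transition from $3k$ to $2k$.

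**Techniques.** Under a random projection, a pair is contracted by a factor $t$ with probability about $t^{-k}$. This tail is unavoidable up to $t=n^{1/k}$. Beyond that value a typical point takes part in no collision, and there is room to repair the collisions that remain.

We build the embedding one scale at a time. Where distant parts of $X$ land in the same place, we push them toward different translates of a lattice, using a staircase function of slope $S$. A collision persists only if it meets a steep part of a staircase in all $k$ coordinates, which has probability $O(S^{-k})$. The price is an expansion by $S$, but only for pairs with *both* endpoints at a collision site. If a fraction $\varepsilon$ of the points is involved, only a fraction $\varepsilon^2$ of the pairs pays. This square gives the exponents in Theorem 1.

**Related work.** Moments of distortion were introduced by Abraham, Bartal and Neiman [1], following the embeddings with slack of [10]. Their relevance to machine learning is discussed in [5]. Bartal, Fandina and Larsen [3] proved that JL [9] is optimal up to constants when the $\ell_q$-distortion is close to $1$. For worst-case distortion close to $1$, see [11, 8].

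In fixed dimension, Matoušek [13] showed that worst-case distortion $n^{2/k}$ suffices, up to logarithmic factors, and that $\Omega(n^{1/\lceil k/2\rceil})$ can be necessary. For even $k$ this is the endpoint $q=\infty$ of Theorem 1. Our lower bounds use his example and the volume argument of [4]. The main contribution here is the upper bound.

Several ingredients of the embedding are known. The covers in Lemma 6 come from ball growing [2, 12], and attaching independent random vectors to clusters follows Rao [16]. Random perturbation at many scales was used for thick embeddings of complexes by Gromov and Guth [7]. Pushing toward a randomly shifted grid is in the spirit of the Federer–Fleming deformation [6].

## 2 On the limitations of linear maps

We first recall the topological obstruction of [13]. Constants in this section depend only on $k$. Let $h=\lceil k/2\rceil$ and
$$K=\Big\{x\in\mathbb R_{\ge0}^{2h+3}:\ \sum_i x_i=1,\ \text{ at most } h+1 \text{ coordinates of } x \text{ are nonzero}\Big\}.$$
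The van Kampen–Flores theorem (see [14]) states that every continuous map $K\to\mathbb R^{2h}$ identifies two points with disjoint supports.

Let $N$ be the largest integer for which $K$ has at most $n$ points with all coordinates in $\frac1N\mathbb Z$. Let $V_n$ consist of these points, together with arbitrary further points of $K$ to make $n$ in total. Then $N=\Theta(n^{1/h})$, and every point of $K$ is within $O(1/N)$ of $V_n$.

**Lemma 3 (Matoušek).** *Every embedding $f:V_n\to\ell_2^k$ satisfies $\ell_\infty\text{-}expans(f)\cdot\ell_\infty\text{-}contr(f)=\Omega(n^{1/h})$.*

*Proof.* Let $\Lambda=\ell_\infty\text{-}expans(f)$. By Kirszbraun's theorem, $f$ extends to a $\Lambda$-Lipschitz map $K\to\mathbb R^k\subseteq\mathbb R^{2h}$. The extension identifies two points with disjoint supports, and such points are at distance $\Omega(1)$. Their nearest neighbors in $V_n$ are at distance $\Omega(1)$, while the images of these neighbors are at distance $O(\Lambda/N)$. ∎

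**Claim 4.** *For even $k$ and $q>k$, every linear embedding $T:V_n\to\ell_2^k$ has $\ell_q\text{-}dist(T)=\Omega(n^{1/k-1/q})$.*

*Proof.* Let $\Lambda$ be the operator norm of $T$ on the hyperplane $\sum x_i=0$. The vectors $e_i-e_j$ span this hyperplane. So $\|T(e_i-e_j)\|_2\ge4r\Lambda$ for some $i\neq j$, where $r=r(k)>0$.

There are $\Omega(n^2)$ pairs $x,y\in V_n$ with $x$ within $r$ of $e_i$ and $y$ within $r$ of $e_j$. Each has $\|T(x-y)\|_2\ge2r\Lambda$. Hence $\ell_q\text{-}expans(T)=\Omega(\Lambda)$.

By Lemma 3 some pair has contraction $\Omega(n^{2/k}/\Lambda)$, so $\ell_q\text{-}contr(T)=\Omega(n^{2/k-2/q}/\Lambda)$. Now apply (1). ∎

## 3 Nonlinear dimension reduction: moment analysis of the staircase embedding

Fix $k\ge1$ and $\theta\in[0,1)$. The parameter $\theta$ controls how much expansion is traded for contraction. Constants may depend on $k$ and $\theta$, logarithms are to base $2$, and $n$ is large. We write $A\lesssim B$ if
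$$A\le 2^{O(\sqrt{\log n}\,\log\log n)}B,$$
and $A\approx B$ if $A\lesssim B\lesssim A$. In this section $\|\cdot\|$ is the $\ell_\infty$ norm on $\mathbb R^k$. Using it in place of the Euclidean norm changes the bounds by at most a factor $\sqrt k$.

**Theorem 5.** *Every $n$-point metric space $X$ has a random embedding $f:X\to\mathbb R^k$ with the following property. For each distribution $\Pi$, with probability at least $1/2$, the following hold for all $1\le p,q\le\infty$:*
$$\begin{aligned}
\ell_p\text{-}expans(f)&\lesssim\max\{1,\ n^{\theta/k-2/p}\},\\
\ell_p\text{-}expans^{(\Pi)}(f)&\lesssim\max\{1,\ n^{\theta/k-1/p}\},\\
\ell_q\text{-}contr^{(\Pi)}(f)&\lesssim\max\{1,\ n^{1/k-1/q},\ n^{(2-\theta)/k-2/q}\}.
\end{aligned}$$

The construction uses a number of arithmetic operations polynomial in $n$ and in the logarithm of the aspect ratio of $X$.

### 3.1 The embedding

Put $\mu=\lfloor\log n\rfloor+1$. We need a standard family of bump functions.

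**Lemma 6.** *For every $s>0$ there is a finite family of functions $\beta_C:X\to[0,1]$ such that:*

1. *Each $\beta_C$ is $(8\mu/s)$-Lipschitz, and its support has diameter less than $s$.*
2. *At each point, at most $\mu$ of the functions are nonzero and at least one equals $1$.*
3. *If $d(x,y)\le s/(2n)$, then $\beta_C(x)=\beta_C(y)$ for all $C$.*

*Proof.* Give length $0$ to the pairs at distance at most $s/(2n)$, keep the other lengths, and let $d'$ be the shortest path pseudometric. Then $d-s/2\le d'\le d$. Put $w=s/(4\mu)$.

We cover $X$ by clusters in rounds. At the start of a round all uncovered points are available. Balls are taken with respect to $d'$, among the available points. Choose an available $x$ and the least integer $j\ge0$ with $|B(x,(j+1)w)|\le2|B(x,jw)|$; then $j\le\mu-1$. Declare $B(x,jw)$ a cluster, make $B(x,(j+1)w)$ unavailable, and repeat until no point is available.

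The clusters of one round are more than $w$ apart, and they cover at least half of the uncovered points. So $\mu$ rounds suffice. For each cluster $C$ set
$$\beta_C(x)=\max\{0,\ 1-2d'(x,C)/w\}.$$
Supports from the same round are disjoint. Each support has $d'$-diameter less than $2\mu w=s/2$. All three properties follow. ∎

**Parameters.** The ratio between scales and the slope of the staircase are
$$R=2^{\lceil\sqrt{\log n}\rceil},\qquad S=\lceil R^{\theta/(1-\theta)}\rceil .$$
Thus $(RS)^\theta\le S\le2(RS)^\theta$. Let $c=\lceil k/(1-\theta)\rceil$, so that $R^c\ge S^k$. Define
$$\rho=(28\mu^2/R)^k,\qquad \sigma=\min\{1,\ (12k+2^k)/S^k\}.$$
For large $n$ we have $\rho\le1/8$. Let $\tau$ be the least integer with
$$n\rho^{\tau-c}\le(\rho\sigma)^{c+3}.\tag{2}$$
For $j\ge0$ put $\pi_j=\rho^j\sigma^{\max\{0,\,j-\tau-1\}}$, and let $J$ be the least integer with $n^2\pi_J\le1/10$.

Both $\tau$ and $J$ are $O(\sqrt{\log n})$. By minimality, $\pi_{\tau+1}\approx n^{-1}$ and $\pi_J\approx n^{-2}$, so $J>\tau+1$. It follows that $R^{k\tau}\approx n$ and $(RS)^{k(J-\tau)}\approx n$. Since $R$ is within a factor $2$ of $(RS)^{1-\theta}$,
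$$R^{\tau}\approx n^{1/k},\qquad R^J\approx n^{(2-\theta)/k}.\tag{3}$$

The scales are $s_i=R^{-i}$ for $i\in\mathbb Z$. The *birth* $b(x,y)$ of a pair is the least $i$ with $s_i\le d(x,y)$. Let $i_0$ be the smallest birth, and let $i_1$ be the largest birth plus $J$. We start with $f_{i_0}\equiv0$. For $i_0\le i<i_1$, step $i$ turns $f_i$ into $f_{i+1}$ using fresh randomness. The output is $f=f_{i_1}$.

**Step $i$.** Write $s=s_i$. The step has three parts.

*Grouping.* Partition $\mathbb R^k$ into half-open cubes of side $s_{i-c}=R^cs$, called cells, by a uniformly shifted grid. Among the points that $f_i$ maps into a given cell, join two if their distance in $X$ is at most $s_{i-\tau}$. The connected components are the *groups* of the cell. If a cell has at least $2$ and at most $\mu$ groups, we *mark* all its points and give its groups distinct numbers $g\in\{0,\dots,\mu-1\}$.

*Staircase.* Let $\psi:\mathbb R\to\mathbb R$ be the continuous function that satisfies $\psi(t+1)=\psi(t)+1$, vanishes on $[0,1-1/S]$, and is linear on $[1-1/S,1]$. The integer translates of the latter interval form its *steep part*. Choose $a_0,\dots,a_{\mu-1}$ independently and uniformly in $[0,1)^k$. Define, coordinatewise,
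$$\Phi_g(u)=s\big(\psi(u/s+a_g)+g/\mu\big).$$
The map $u\mapsto\Phi_g(u)-u$ is $S$-Lipschitz, and its values have norm at most $2s$.

Let $\chi(u)=\min\{1,\ \mathrm{dist}(u,\text{grid walls})/s\}$. For a marked point $x$ in group $g$, with $u=f_i(x)$, put
$$\tilde f(x)=u+\chi(u)\,(\Phi_g(u)-u).$$
For an unmarked point put $\tilde f(x)=f_i(x)$.

*Noise.* Take the functions of Lemma 6 at scale $s$, and independent uniform vectors $U_C\in[0,1]^k$. Set
$$f_{i+1}=\tilde f+\xi,\qquad \xi(x)=\frac{s}{2\mu^2}\sum_C\beta_C(x)U_C .$$
By Lemma 6, $\xi$ is $8$-Lipschitz and takes values in $[0,s/(2\mu)]^k$.

### 3.2 Analysis of a single step

Write $\Delta_i(x,y)=\|f_i(x)-f_i(y)\|$. Step $i$ changes this quantity by at most $5s_i$. Therefore
$$|\Delta_j(x,y)-\Delta_i(x,y)|\le6s_i\qquad(j\ge i).\tag{4}$$
We say that a pair *survives step $i$* if $\Delta_{i+1}(x,y)\le7s_{i+1}$. The following is immediate from (4).

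**Observation 1.** *If $\Delta_j(x,y)\le s_e$ for some $e\le j$, then the pair survives every step $i<e$.*

Call step $i$ *crowded* if there are $\mu+1$ points with pairwise distances greater than $s_{i-\tau}$ whose images under $f_i$ form a set of diameter at most $s_{i-c}$. This depends on $f_i$ alone.

Suppose that step $i$ is not crowded. Then every cell has at most $\mu$ groups. Moreover, a path with fewest edges between two points of a group has fewer than $2\mu$ edges, because its alternate vertices are pairwise non-adjacent. So every group has diameter less than $2\mu s_{i-\tau}\le s_{i-\tau-1}$.

**Lemma 7 (Survival).** *Condition on all steps before step $i$. Let $x,y_1,\dots,y_m$ have pairwise distances at least $s_i$.*

1. *The probability that all pairs $(x,y_l)$ survive step $i$ is at most $\rho^m$.*
2. *If step $i$ is not crowded and $b(x,y_l)\le i-\tau-1$ for some $l$, this probability is at most $\rho^m\sigma$.*

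*Proof.* Write $s=s_i$. Choose $C_l$ with $\beta_{C_l}(y_l)=1$. This function vanishes at the other $m$ points. Condition on $\tilde f$ and on all $U_C$ except $U_{C_1},\dots,U_{C_m}$. Then $f_{i+1}(x)$ is fixed, and the points $f_{i+1}(y_l)$ are independent and uniform in cubes of side $s/(2\mu^2)$. Survival requires each of them to fall in a given cube of side $14s/R$. This proves the first item, even conditionally on $\tilde f$.

For the second item let $y=y_l$, so that $d(x,y)\ge s_{i-\tau-1}$. If $\|\tilde f(x)-\tilde f(y)\|\ge s/\mu$, then $\Delta_{i+1}(x,y)\ge s/(2\mu)>7s/R$, and the pair does not survive. It therefore suffices to show that
$$\Pr\big[\|\tilde f(x)-\tilde f(y)\|<s/\mu\big]\le\sigma .$$
The staircase moves each point by at most $2s$, so we may assume $\Delta_i(x,y)\le5s$.

Except with probability at most $12k/R^c$, the point $f_i(x)$ is farther than $6s$ from the grid walls. Fix such a grid. Then $f_i(x)$ and $f_i(y)$ lie in the same cell, and $\chi=1$ at both. Since the step is not crowded, $x$ and $y$ are marked and lie in different groups $g\ne g'$.

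Consider one coordinate. With probability at least $1-2/S$, neither of the two arguments of $\psi$ lies in the steep part. In that case this coordinate of $\tilde f(x)$ lies in $s(\mathbb Z+g/\mu)$ and that of $\tilde f(y)$ lies in $s(\mathbb Z+g'/\mu)$. They then differ by at least $s/\mu$.

The coordinates are independent. So the probability in question is at most $12k/R^c+(2/S)^k\le(12k+2^k)/S^k$. ∎

Let $M(x)$ be the number of steps in which $x$ is marked. Define
$$\lambda=\frac1{2\rho\sigma}\ge1,\qquad \omega(x)=\lambda^{M(x)} .$$

**Lemma 8 (Expansion).** *For every outcome and every pair, $expans_f(x,y)\lesssim\min\{\omega(x),\omega(y)\}^{\theta/k}$.*

*Proof.* Write $d=d(x,y)$ and $\Delta_i=\Delta_i(x,y)$. We bound $\tilde\Delta=\|\tilde f(x)-\tilde f(y)\|$ in step $i$ by cases.

- If the images lie in different cells, each is within $\Delta_i$ of a wall. Each then moves by at most $2\Delta_i$, so $\tilde\Delta\le5\Delta_i$.
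- If they lie in one cell and are unmarked, then $\tilde\Delta=\Delta_i$.
- If they are marked and in the same group, then $\tilde\Delta\le(S+3)\Delta_i$. This is because $u\mapsto\chi(u)(\Phi_g(u)-u)$ is $(S+2)$-Lipschitz.
- If they are marked and in different groups of one cell, then $d>s_i$ and $\tilde\Delta\le\Delta_i+4d$.

After adding the noise, we have $\Delta_{i+1}\le5S\Delta_i+12d$ if both points are marked, and $\Delta_{i+1}\le5\Delta_i+12d$ otherwise.

As long as $s_i\ge2nd$, the two images remain equal: the points stay in one group and receive the same noise. There are $L=O(\sqrt{\log n})$ steps with $d\le s_i<2nd$. Suppose both points are marked in $m$ of them. After these steps the images are at distance at most $12L5^LS^md$. By (4), the remaining steps add at most $6d$. Hence $expans_f(x,y)\lesssim S^m$.

Finally, $\lambda=\Omega((RS)^k/\mu^{2k})$, so $S\le2(RS)^\theta=O(\mu^2\lambda^{\theta/k})$. Since $m\le\min\{L,M(x),M(y)\}$, the lemma follows. ∎

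### 3.3 Analysis across scales

Let $\mathcal G$ be the event that no step is crowded. We will apply Lemma 7 to successive steps and multiply the conditional bounds. On $\mathcal G$ its second item may be used in this way too, because whether a step is crowded is determined before that step.

**Lemma 9.** $\Pr[\mathcal G]\ge1-n^{-2}$.

*Proof.* Fix distinct points $x_0,\dots,x_\mu$, and let $b$ be the largest birth of a pair among them. Suppose they witness that some step $i$ is crowded. Then $b\le i-\tau$. By Observation 1, all pairs $(x_0,x_l)$ survive the steps $b,\dots,b+\tau-c-1$.

This last event does not depend on $i$, and by Lemma 7 it has probability at most $\rho^{\mu(\tau-c)}$. By (2), a union bound gives
$$\Pr[\mathcal G^c]\le n^{\mu+1}\rho^{\mu(\tau-c)}\le n\,8^{-\mu}\le n^{-2}.\qquad∎$$

**Lemma 10 (Contraction).** *For every pair and every $0\le j\le J$,*
$$\Pr\big[\mathcal G\text{ and }contr_f(x,y)>R^{j+1}\big]\le\pi_j.$$

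*Proof.* Let $b=b(x,y)$, so that $d(x,y)<Rs_b$. If the contraction exceeds $R^{j+1}$, then $\Delta_{i_1}(x,y)<s_{b+j}$. By Observation 1 the pair survives the steps $b,\dots,b+j-1$. By Lemma 7, each of these steps contributes a factor $\rho$. Those from $b+\tau+1$ onward contribute a further factor $\sigma$. ∎

It remains to show that a point is rarely marked many times. Its marks may be caused by many different partners, at an unbounded number of scales. We select partners that are far apart from one another, so that Lemma 7 applies to them jointly.

**Lemma 11 (Marks).** *For every $x\in X$, $\ \mathbb E[\omega(x)\mathbf 1_{\mathcal G}]\le2$.*

*Proof.* Suppose $x$ is marked in step $e$. Then it has a *partner* $y$ in another group of its cell. We have $d(x,y)>s_{e-\tau}$ and $\Delta_e(x,y)\le s_{e-c}$. So $b(x,y)\le e-\tau$, and $(x,y)$ survives every step before $e-c$.

We construct a witness, going backwards in time. Let $e_1$ be the last step in which $x$ is marked. Given $e_l$, choose a partner $y_l$ for that step, and put
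$$b_l=b(x,y_l),\qquad r_l=e_l-b_l-\tau\ge0 .$$
Let $e_{l+1}$ be the last step, not later than $b_l+\tau-2$, in which $x$ is marked. Stop if there is none. This gives a sequence $(y_1,r_1),\dots,(y_m,r_m)$, which is empty if $x$ is never marked. The sequence determines all the $b_l$ and $e_l$.

Every step in which $x$ is marked lies in one of the intervals $[b_l+\tau-1,\ e_l]$. Hence
$$M(x)\le\sum_{l=1}^m(r_l+2).\tag{5}$$

Fix a sequence that can arise in this way. We bound the probability that it arises and $\mathcal G$ holds. For this to happen, each pair $(x,y_l)$ must survive all steps in $I_l=[b_l,\ e_l-c-1]$. There are $\tau-c+r_l$ such steps.

We check that Lemma 7 applies jointly to the partners relevant at a given step. By construction, $b_{l+1}\le e_{l+1}-\tau\le b_l-2$. If $i\in I_l$, then $d(x,y_l)\ge s_i$. If $l<l'$ and $i\in I_l\cap I_{l'}$, then
$$d(y_l,y_{l'})\ \ge\ d(x,y_{l'})-d(x,y_l)\ \ge\ (R^2-R)\,s_{b_l}\ \ge\ s_i .$$
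So step $i$ contributes one factor $\rho$ for each $l$ with $i\in I_l$.

Step $i$ contributes a further factor $\sigma$ if it lies in one of the intervals $[b_l+\tau+1,\ e_l-c-1]$. These intervals are disjoint, since $e_{l+1}\le b_l+\tau-2$. The $l$-th one contains $\max\{0,r_l-c-1\}$ steps. As $\sigma\le1$, the probability is at most
$$\prod_{l=1}^m\rho^{\tau-c+r_l}\,\sigma^{r_l-c-1}.$$

Sum over all sequences and use (5). This gives $\mathbb E[\omega(x)\mathbf 1_{\mathcal G}]\le\sum_{m\ge0}Q^m$, where
$$Q=n\rho^{\tau-c}\,\sigma^{-c-1}\lambda^2\sum_{r\ge0}(\lambda\rho\sigma)^r .$$
Since $\lambda\rho\sigma=1/2$, inequality (2) yields $Q\le\rho^{c+1}/2\le1/2$. ∎

### 3.4 All moments simultaneously

*Proof of Theorem 5.* Put $W(x,y)=\min\{\omega(x),\omega(y)\}$. Consider the following four conditions:

- (a) $\sum_x\omega(x)\le20n$.
- (b) $\mathbb E_\Pi W\le20$.
- (c) Every pair has $contr_f\le R^{J+1}$. In particular, $f$ is injective.
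- (d) $\Pi(contr_f>R^{j+1})\le10J\pi_j$ for every $0\le j<J$.

By Lemmas 10 and 11, Markov's inequality and the union bound, for each condition the probability that $\mathcal G$ holds and the condition fails is at most $1/10$. By Lemma 9, all four hold with probability at least $1/2$. Fix such an outcome.

*Expansion.* Suppose that $0\le Y\le Y_0$ and $\mathbb EY=O(1)$, and let $0\le a\le1$. Then
$$\|Y^a\|_p=O\big(\max\{1,\ Y_0^{a-1/p}\}\big).$$
For $ap\le1$ this is Jensen's inequality. For $ap>1$ it follows from $Y^{ap}\le Y_0^{ap-1}Y$.

By (a) we have $W\le20n$. Also $W(x,y)^2\le\omega(x)\omega(y)$, so the uniform average of $W^2$ is $O(1)$. Apply the estimate to $Y=W^2$ with $a=\theta/(2k)$. With Lemma 8, this gives the first bound of the theorem. For the second bound, use (b) and take $Y=W$ and $a=\theta/k$.

*Contraction.* By (c), (d) and Minkowski's inequality,
$$\ell_q\text{-}contr^{(\Pi)}(f)\ \le\ R+\sum_{j=0}^{J-1}R^{j+2}(10J\pi_j)^{1/q}\ \lesssim\ \max_{0\le j\le J}R^j\pi_j^{1/q}.$$
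The sequence $R^j\pi_j^{1/q}$ is geometric on $[0,\tau+1]$ and on $[\tau+1,J]$. Its maximum is therefore attained at $0$, $\tau+1$ or $J$. By (3), these three values are $1$, $\approx n^{1/k-1/q}$ and $\approx n^{(2-\theta)/k-2/q}$. ∎

*Proof of the upper bounds in Theorem 1.* Apply Theorem 5 with $\theta=2/3$ and $\Pi$ uniform.

If $q\le3k$, then $\frac2{3k}-\frac2q\le0$ and $\frac4{3k}-\frac2q\le\frac1k-\frac1q$. So
$$\ell_q\text{-}expans(f)\cdot\ell_q\text{-}contr(f)\lesssim\max\{1,\ n^{1/k-1/q}\}.$$
If $q\ge3k$, both inequalities are reversed, and
$$\ell_q\text{-}expans(f)\cdot\ell_q\text{-}contr(f)\lesssim n^{\frac2{3k}-\frac2q}\cdot n^{\frac4{3k}-\frac2q}=n^{\frac2k-\frac4q}.$$
Now apply (1). ∎

*Proof of the upper bounds in Theorem 2.* Fix $0<\varepsilon<1$. For $D_n$, take $\theta=\min\{2k/p,\ 1-\varepsilon\}$. Then $\ell_p\text{-}expans(f)\lesssim1$. The exponent $(2-\theta)/k-2/q$ either equals $2/k-2/q-2/p$ or is at most $1/k-1/q+\varepsilon/k$. For $D_n^w$, take $\theta=\min\{k/p,\ 1-\varepsilon\}$ and argue in the same way. Since $\varepsilon$ is arbitrary, the bounds follow. ∎

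## 4 Tight lower bounds

We match the three terms of Theorem 2 in turn. The first needs only the Cauchy–Schwarz inequality, which gives $\ell_1\text{-}expans(f)\cdot\ell_1\text{-}contr(f)\ge1$. The second comes from the volume argument of [4], applied to the vertex set $E_n$ of a regular simplex with unit edges.

**Claim 12.** *Every embedding $f:E_n\to\ell_2^k$ has $\ell_p\text{-}expans(f)\cdot\ell_q\text{-}contr(f)=\Omega(n^{1/k-1/q})$.*

*Proof.* Let $A=\ell_1\text{-}expans(f)\le\ell_p\text{-}expans(f)$. Some image has average distance at most $A$ to the other images. So at least $n/2$ images lie in a cube of side $4A$.

Divide this cube into at most $n/4$ subcubes of diameter $O(An^{-1/k})$. At least $n/4$ pairs share a subcube. Thus an $\Omega(1/n)$ fraction of the pairs has contraction $\Omega(n^{1/k}/A)$. ∎

The third term comes from the set $V_n$ of Section 2. Recall that $h=\lceil k/2\rceil$.

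**Claim 13.** *Every embedding $f:V_n\to\ell_2^k$ has*
$$\ell_p\text{-}expans(f)\cdot\ell_q\text{-}contr(f)=\Omega(n^{1/h-2/q-2/p}).$$
*Moreover, there is a distribution $\Pi$ such that every such $f$ has*
$$\ell_p\text{-}expans^{(\Pi)}(f)\cdot\ell_q\text{-}contr^{(\Pi)}(f)=\Omega(n^{1/h-2/q-1/p}).$$

*Proof.* Under the uniform distribution each pair has weight at least $n^{-2}$. So the first bound follows from Lemma 3.

An $n$-point set in a Euclidean space of fixed dimension has a $2$-spanner with $O(n)$ edges [15]. This is a graph on the set in which any two points are joined by a path of length at most twice their distance. Take such a spanner for $V_n$. Let $\Pi$ be the average of the uniform distribution on its edges and the uniform distribution on all pairs.

Some spanner edge has expansion at least $\frac12\ell_\infty\text{-}expans(f)$, and its weight is $\Omega(1/n)$. Every pair has weight $\Omega(n^{-2})$. Lemma 3 now gives the second bound. ∎

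For even $k$ we have $1/h=2/k$. Since also $D_n^w\ge D_n$, this completes the proof of Theorem 2. Taking $p=q$ and using (1) completes the proof of Theorem 1.

### 4.1 A second phase transition

**Corollary 1.** *Fix $k\ge2$ and $q>k$. If $q\le3k$, the answer to Problem 1 is $n^{\frac1{2k}-\frac1{2q}+o(1)}$, and the equilateral space attains this exponent. The answer is polynomially larger if $k$ is even and $q>3k$, or if $k$ is odd and $q>3k+9$.*

*Proof.* Only the last case remains. For odd $k$, Claim 13 with $p=q$ gives a larger exponent than Claim 12 when $\frac2{k+1}-\frac4q>\frac1k-\frac1q$. This is equivalent to $q>3k+\frac{6k}{k-1}$, and $\frac{6k}{k-1}\le9$ for $k\ge3$. ∎

## 5 Discussion

In even dimensions, the moments of distortion have three regimes. Below $q=k$ they can be kept bounded, and a random projection does this. Between $k$ and $3k$ their growth is dictated by volume: at the level of exponents, no metric space is harder than the equilateral one. Beyond $3k$ a single topologically forced crossing dominates. For every finite $q>k$, nonlinear maps are polynomially better than linear ones in the worst case.

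Two gaps remain. For odd $k$ and $q>3k$ we do not determine the exponent. There our upper and lower exponents for the $\ell_q$-distortion differ by at most $\frac1{k(k+1)}$. In addition, Theorem 1 loses a factor $2^{O(\sqrt{\log n}\log\log n)}$. The improvement over JL is therefore asymptotic, and for $q\le k$ the bounds of [4] are better. It would be interesting to reduce this factor to a constant for Euclidean inputs.
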